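# RANDOM INITIALIZATION SUFFICES FOR THE VALUE CATALYST: MINIMAX SGD AND SPURIOUS MINIMA IN SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax head with orthogonal key and value directions produces labels that are uncorrelated with every function of the key scores. Gradient descent is known to recover the key nonetheless, provided it starts on an invariant slice that depends on the unknown teacher. We remove this hypothesis. For $L$ Gaussian tokens in dimension $d$, inverse temperature $\beta$ and noise variance $\sigma^2$, online SGD from a uniformly random start reaches squared error $\varepsilon$ after

$$O\Big(\frac{d+L}{\beta^2}\Big(\log\frac1\varepsilon+\frac{\sigma^2L}{\varepsilon}\Big)\Big)$$

samples. The constant depends only on an upper bound for $\beta$. A new lower bound shows that this is optimal in $d,L,\beta,\sigma,\varepsilon$ simultaneously when $L\le d$ and $\sigma^2L\ge1$. A variant that keeps the two directions orthogonal removes the restriction $L\le d$. Convergence from almost every start is false in general: at long contexts the population loss has no spurious local minimum for $\beta<1$, and it has one for every $\beta>1$.

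## 1 INTRODUCTION

The information exponent measures how long online SGD needs to leave a random starting point (Ben Arous et al., 2021). The start is where the difficulty lies. To show that gradient descent avoids the barrier predicted by this exponent, one therefore needs an initialization chosen without knowledge of the target.

Anonymous (2027) studies the attention head $y=\sum_i\mathrm{softmax}(\beta Xw^\star)_i\langle u^\star,x_i\rangle$ with $w^\star\perp u^\star$. Its key has infinite information exponent with respect to the key scores. That paper identifies a *value catalyst*: progress on the value creates a gradient toward the key. Its convergence theorems assume that the student $(w,u)$ starts on the slice

$$\langle w,u\rangle=\langle w,u^\star\rangle=\langle u,w^\star\rangle=0,$$

with $\langle u,u^\star\rangle>0$ and $\langle w,w^\star\rangle\ge0$. Its Remark 3 leaves open the control of off-slice coordinates and of other initial signs.

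**Result.** We settle both questions. From independent uniform $w_0,u_0$, online SGD satisfies, on an event $\mathcal G$ of probability $1-O(1/d)$ and for every $n$,

$$\mathbb E\big[(|w_n-w^\star|^2+|u_n-u^\star|^2)\mathbf 1_{\mathcal G}\big]\le C\exp\Big(-\frac{c\beta^2n}{d+L}\Big)+C\,\frac{\sigma^2L(d+L)}{\beta^2n}.$$

The constants are uniform over $d$, $L$, $\sigma$ and bounded $\beta$ (Theorem 1).

**The size of the improvement.** The table compares the guarantees at error $\varepsilon$ and bounded $\beta$.

| | Anonymous (2027) | This paper |
|---|---|---|
| Start | on the slice, favourable signs | uniformly random |
| Batch size | order $d/\varepsilon^2$ | one |
| Samples used | $C(\beta,L)\,d\varepsilon^{-2}\log(1/\varepsilon)$ | $C\beta^{-2}(d+L)\big(\log(1/\varepsilon)+\sigma^2L/\varepsilon\big)$ |
| Lower bound | $d/L+\sigma^2d/(\beta^2L)$ | $d+\sigma^2dL/(\beta^2\varepsilon)$ |
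| Landscape off the slice | not determined | threshold at $\beta=1$ as $L\to\infty$ |

Two obstacles are invisible on the slice. The loss is about $L$ times more curved in $\langle w,u\rangle$ than in the directions that carry the signal, so a direct Grönwall comparison with the slice loses a factor $e^{CL}$. The loss can also have spurious local minima, so descent alone does not imply recovery.

**Organisation.** Section 2 gives the model and the algorithm. Section 3 computes the loss at every student. Section 4 states the convergence theorems, Section 5 the lower bounds, and Section 6 the landscape transition. The proofs are in Appendix A.

**Contributions.**

1. Convergence of online SGD from random initialization, with explicit dependence on all parameters (Theorem 1).
2. A basin of attraction around the slice that covers both signs of both overlaps and has width independent of $d$ and $L$ (Lemma 4, Theorem 2).
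3. Matching lower bounds (Theorem 3, Corollary 2). For bounded $\beta$ and $\sigma^2L\ge1$ they close the gap in $(\sigma,\beta,L)$ left in Remark 5 of Anonymous (2027).
4. A sharp long-context threshold for spurious minima, with their limiting location (Theorem 4).

**Related work.** *Training dynamics of attention.* The model, the catalyst and the loss on the slice are due to Anonymous (2027). Earlier, Marion et al. (2025) reduced a key–value problem to the same five overlaps and proved convergence on the corresponding invariant manifold, for a planted token and an erf nonlinearity. Arnaboldi et al. (2025) analyse SGD for sequence models with a single hidden direction. Goel et al. (2026) prove global convergence of a preconditioned method for self-attention trained on linear regression. Xu et al. (2026) find a fast mean and slow overlaps in untied attention of extensive rank. In our setting a similar separation is caused by the context length.

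*Techniques.* Gaussian softmax averages become linear at long contexts (Castin et al., 2025), and quantitative versions appear in Boursier & Boyer (2025) and Goel et al. (2026). Lemma 3 uses an estimate of this kind. Here the linear limit of the label is zero, so all the signal is in the fluctuations. Measuring progress in coordinates that a fast flow leaves unchanged goes back at least to Katzenberger (1991), and was applied to SGD by Li et al. (2022). The drift and martingale analysis of overlaps follows Ben Arous et al. (2021; 2022). Step halving is standard (Hazan & Kale, 2014).

## 2 SETUP AND THE ALGORITHM

Throughout, $d\ge4$, $L\ge2$, $b=\beta^2$, $D=d+L$ and $a(s)=\mathrm{softmax}(\beta s)$.

**Definition 1 (Softmax unit).** The rows $x_1,\dots,x_L$ of $X$ are independent $\mathcal N(0,I_d)$ vectors. For $\theta=(w,u)\in(\mathbb S^{d-1})^2$ let

$$f_\theta(X)=\sum_i a_i(Xw)\langle u,x_i\rangle .$$

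The label is $y=f_{\theta^\star}(X)+\xi$, where $\theta^\star=(w^\star,u^\star)$ is an orthonormal pair and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma\ge0$.

The population loss is $\mathcal L=\frac12\mathbb E(f_\theta-f_{\theta^\star})^2$, and the error is $\Delta=|\theta-\theta^\star|^2$. The five overlaps are

$$m=\langle w,w^\star\rangle,\quad\mu=\langle u,u^\star\rangle,\quad p=\langle u,w^\star\rangle,\quad q=\langle w,u\rangle,\quad r=\langle w,u^\star\rangle .$$

The *slice* is $\{p=q=r=0\}$. We write $\Pi_w=I-ww^\top$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Definition 2 (Online SGD).** Fix a step ratio $\gamma>0$ and put

$$G=-L\,(f_\theta(X)-y)\,\big(\gamma^{-1}\Pi_w\nabla_wf_\theta,\ \Pi_u\nabla_uf_\theta\big).$$

At step $t$, compute $G_t$ at $\theta_t$ from one fresh sample. Set $\theta_{t+1}=\mathsf N(\theta_t+h_tG_t)$, where $\mathsf N$ normalizes each of the two vectors. *Population gradient descent* uses the drift $\mathcal D=\mathbb EG$ in place of $G$.

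This is projected SGD on the square loss, with step $Lh_t$ for the value and $Lh_t/\gamma$ for the key.

**Constants.** Fix $B\ge2$ and assume

$$0<\beta\le B,\qquad B^{-1}\le\gamma/\beta^2\le B. \tag{1}$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $B$. For any given $\beta$, the common step size $\gamma=1$ is covered by taking $B$ large. The choice $\gamma=\beta^2$ gives bounds that stay uniform as $\beta\to0$.

## 3 THE LOSS OFF THE SLICE HAS ONE STIFF DIRECTION

Let $J=\nabla a=\beta(\operatorname{diag}a-aa^\top)$, $P=|a|^2$ and $\Gamma=\operatorname{tr}J=\beta(1-P)$. For jointly Gaussian standard vectors $s,s'\in\mathbb R^L$ with $\mathbb Es_is_j'=m\delta_{ij}$, define

$$A(m)=L\,\mathbb E\langle a(s),a(s')\rangle,\qquad R(m)=L\,\mathbb E\langle a(s),\nabla\Gamma(s')\rangle,$$

and put $K=L\,\mathbb E\Gamma^2+A'(1)+2R(1)$.

**Lemma 1 (Exact loss).** *For every student,*

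$$H:=L\mathcal L=A(1)-\mu A(m)-A'(m)\,pr-R(m)\,qr+\tfrac12Kq^2 .$$

**Lemma 2 (Size of the coefficients).** *The following hold uniformly on $m\in[-1,1]$, for each fixed order $j\ge0$.*

1. *$A\asymp1$, $A'\asymp b$, $|A^{(j+1)}|+|R^{(j)}|\le C_jb$, and $cbL-Cb\le K\le CbL$.*
2. *As $L\to\infty$ with $\beta$ fixed, $A^{(j)}(m)\to b^je^{bm}$ and $R^{(j)}(m)\to0$.*
3. *$H\ge\frac12|u-u^\star|^2+cbLq^2$.*

Differentiating Lemma 1 gives

$$\mathcal D=-\frac K\gamma\,q\,\mathcal S+\mathcal T,\qquad \mathcal S=(\Pi_wu,\ \gamma\Pi_uw), \tag{2}$$

where

$$\begin{aligned}\mathcal T^w&=\gamma^{-1}\Pi_w\big[(\mu A'+A''pr+R'qr)w^\star+(A'p+Rq)u^\star+Rr\,u\big],\\ \mathcal T^u&=\Pi_u\big[Au^\star+A'r\,w^\star+Rr\,w\big].\end{aligned} \tag{3}$$

By (1) and Lemma 2, $\mathcal T$ and its derivatives of any fixed order are $O(1)$. It vanishes at $\theta^\star$. The first term of (2) is stiff, since its coefficient grows like $L$. For a vector field such as $\mathcal D$, we write $\mathcal DF$ for the derivative of $F$ along it.

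We now choose coordinates in which the stiff term moves only one variable. Put $\alpha=1/(1+\gamma)$ and $\alpha'=1-\alpha$. For $|q|<1$ let $\phi=\arcsin q$ and $z=\tan\phi$. There is a unique orthonormal pair $(\tilde w,\tilde u)$ such that

$$w=\cos(\alpha\phi)\,\tilde w+\sin(\alpha\phi)\,\tilde u,\qquad u=\sin(\alpha'\phi)\,\tilde w+\cos(\alpha'\phi)\,\tilde u . \tag{4}$$

Indeed, the coefficient matrix is invertible, and its rows have the same Gram matrix as $(w,u)$. Differentiating (4) with the pair held fixed gives $\partial_\phi(w,u)=\alpha\mathcal S/\cos\phi$. Therefore

$$\mathcal D=-\lambda z\,\partial_z+\mathcal T,\qquad \lambda=\frac{K(1+\gamma)}\gamma\in[cL-C,\ CL]. \tag{5}$$

The gradient noise is also largest along $\mathcal S$.

**Lemma 3 (Gradient noise).** *Let $\Xi=Lq^2+(\Delta+\sigma^2L)/b$. For every fixed $x\in\mathbb R^{2d}$,*

$$\|\langle x,G\rangle\|_4^2\le C\,\Xi\,\big(|x|^2+L\langle x,\mathcal S\rangle^2\big),\qquad \big\||G|\big\|_4^2\le CD\,\Xi .$$

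## 4 ONLINE SGD LEARNS THE HEAD FROM RANDOM INITIALIZATION

One Lyapunov function controls the whole trajectory.

**Lemma 4 (Uniform basin).** *There are constants $c_0,c_1,\bar W>0$ depending only on $B$, and a continuous function $W:(\mathbb S^{d-1})^2\to[0,\infty]$, smooth where finite, with the following properties.*

1. *$W\le\bar W-1$ on $\mathcal B=\{m,\mu\ge-1+1/B,\ \ |p|,|q|,|r|\le c_0\}$.*
2. *On $\{W\le\bar W+1\}$, the gradient and Hessian of $W$ are $O(1)$. On this set, $\Delta\le CW$, $1-q^2\ge c$ and $|\mathcal SW|\le C|q|$.*
3. *On $\{W\le\bar W\}$, $\ \mathcal DW\le-c_1(W+Lq^2)$.*

A uniform start lies in $\mathcal B$ with probability at least $1-Ce^{-cd}$, by concentration on the sphere.

We run SGD in epochs $j=0,1,\dots$. Epoch $j$ uses

$$h=\frac{\kappa\beta^2}{D\,(1+2^j\sigma^2L)}\qquad\text{for }\lceil T/h\rceil\text{ steps}. \tag{6}$$

The schedule does not depend on the target accuracy, and the step is constant when $\sigma=0$.

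**Theorem 1 (Convergence from random initialization).** *There are $\kappa,T>0$ depending only on $B$ such that the following holds under (1). Run online SGD with schedule (6) from independent uniform $w_0,u_0$. There is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-C/d$ such that, for all $n\ge1$,*

$$\boxed{\ \mathbb E[\Delta_n\mathbf 1_{\mathcal G}]\le C\exp\Big(-\frac{c\beta^2n}{D}\Big)+C\,\frac{\sigma^2LD}{\beta^2n}.\ }$$

*The same bound holds from every fixed $\theta_0\in\mathcal B$, with $\Pr(\mathcal G)\ge1-C(1+Lq_0^4)/D$.*

**Theorem 2 (Population convergence).** *For $0<h\le c/L$ and every $\theta_0\in\mathcal B$, population gradient descent satisfies $\Delta_t\le Ce^{-cht}$. In particular, it converges to the teacher from a uniform start with probability at least $1-Ce^{-cd}$.*

The term $L$ in $D=d+L$ comes from the stiff direction. It disappears if the student is kept orthonormal, as the teacher is. Define *orthonormal SGD* by replacing $G=(G^w,G^u)$ with

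$$G^\parallel=G-\frac{\langle G^w,u\rangle+\langle G^u,w\rangle}{1+\gamma}\,(u,\gamma w)$$

and replacing $\mathsf N$ with Gram–Schmidt orthonormalization.

**Corollary 1 (Arbitrarily long contexts).** *Start orthonormal SGD at a uniform orthonormal pair. Then the bound of Theorem 1 holds with $\Pr(\mathcal G)\ge1-C/d$, with $D$ replaced by $d$ in both the schedule and the bound.*

## 5 MATCHING MINIMAX LOWER BOUNDS

**Theorem 3 (Lower bounds for the key).** *Let $d\ge C$ and $\beta\le B$. Let $\hat w$ be any unit-vector estimator based on $n$ samples.*

1. *For some teacher, with probability at least $1/2$,*
$$1-\langle\hat w,w^\star\rangle^2\ge c\min\Big\{1,\frac{\sigma^2dL}{\beta^2n}\Big\}.$$
*This holds even if $u^\star$ is given to the estimator.*
2. *If $u^\star$ is unknown and $n\le cd$, then for every $\sigma\ge0$ there is a teacher for which $1-\langle\hat w,w^\star\rangle^2\ge c$ with probability at least $1/2$.*

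Let $n^\star(\varepsilon)$ be the least $n$ for which some estimator achieves $1-\langle\hat w,w^\star\rangle^2\le\varepsilon$ with probability at least $3/4$, for every teacher.

**Corollary 2 (Sample complexity).** *For $d\ge C$, $\beta\le B$ and $\varepsilon\le c$,*

$$c\Big(d+\frac{\sigma^2dL}{\beta^2\varepsilon}\Big)\le n^\star(\varepsilon)\le C\Big(\frac d{\beta^2}\log\frac1\varepsilon+\frac{\sigma^2dL}{\beta^2\varepsilon}\Big).$$

*The upper bound is attained by online SGD when $L\le d$, and by orthonormal SGD for every $L$.*

**Remark 1 (Where the bounds match).** If $\sigma^2L\ge\varepsilon\log(1/\varepsilon)$, then $n^\star(\varepsilon)\asymp\sigma^2dL/(\beta^2\varepsilon)$. If $\beta$ and $\varepsilon$ are fixed, then $n^\star$ has order $d(1+\sigma^2L)$ at every noise level, including zero. So at bounded $\beta$, a longer context makes the noisy problem harder. The softmax averages over order $L$ tokens, and the signal variance falls like $1/L$.

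## 6 SPURIOUS MINIMA APPEAR AT INVERSE TEMPERATURE ONE

Call a point *second-order critical* if the Riemannian gradient of $\mathcal L$ vanishes there and the Hessian is positive semidefinite. For $\beta>1$ put

$$m_\beta=\frac{\sqrt{4\beta^4+5}-3}{2\beta^2}\in(0,1).$$

**Theorem 4 (Landscape transition).**

1. *Let $\beta<1$. For $L\ge L_0(\beta)$ and every $d\ge4$, the teacher is the only second-order critical point.*
2. *Let $\beta>1$ and $\delta>0$. For $L\ge L_0(\beta,\delta)$ and every $d\ge4$, there is a local minimum with $\mathcal L>1/L$ whose overlaps are within $\delta$ of*
$$m=m_\beta,\qquad\mu=-m_\beta,\qquad p=r=\sqrt{1-m_\beta^2},\qquad q=0 .$$
*Moreover, take $\gamma=1$ and $h\le c(\beta)/L$. With probability at least $e^{-C(\beta,L)d}$, population gradient descent from a uniform start has $\mu_t<0$ for all $t$.*

**Remark 2 (The failure probability is sharp).** Fix $\beta>1$ and a sufficiently large $L$. By Theorems 2 and 4, population gradient descent from a uniform start fails with probability $e^{-\Theta(d)}$. Random initialization succeeds because, in high dimension, it lands near the slice.

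## 7 DISCUSSION

The value catalyst needs no information about the teacher at initialization, and it works with one sample per step. The same run that leaves the initial plateau goes on to attain the minimax rate. The mechanism does have limits: when $\beta>1$ and the context is long, the cross overlaps $p$ and $r$ can hold the value at the wrong sign.

**Limitations.** The tokens are Gaussian and the teacher is orthogonal. The schedule uses $\sigma$. We do not track the dependence on $B$, so the results do not cover $\beta\to\infty$. Without noise, the two sides of Corollary 2 differ by a factor $\beta^{-2}\log(1/\varepsilon)$. Theorem 4 does not describe short contexts or the case $\beta=1$.

## A DEFERRED PROOFS

We use the standard Gaussian interpolation identity (Price's formula). For smooth $g_1,g_2$ with bounded derivatives,

$$\frac{d}{dm}\mathbb E[g_1(s)g_2(s')]=\mathbb E\langle\nabla g_1(s),\nabla g_2(s')\rangle,\qquad m\in[-1,1]. \tag{7}$$

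In particular, $A$ and $R$ are smooth up to the endpoints, and $A'(m)=L\,\mathbb E\operatorname{tr}[J(s)J(s')]$.

**Proof of Lemma 1.** Let $s=Xw^\star$, $s'=Xw$ and $\Psi_{ij}=a_i(s')a_j(s)$. Integrate by parts twice and use $w^\star\perp u^\star$:

$$\mathbb E[\Psi_{ij}\langle u,x_i\rangle\langle u^\star,x_j\rangle]=\mu\delta_{ij}\mathbb E\Psi_{ij}+r\,\mathbb E\big[(q\partial_{s'_i}+p\partial_{s_i})\partial_{s'_j}\Psi_{ij}\big].$$

Summing over $i,j$ gives $L\,\mathbb E[f_\theta f_{\theta^\star}]=\mu A+qrR+prA'$. In the same way,

$$L\,\mathbb Ef_\theta^2=A(1)+Lq^2\sum_{i,j}\mathbb E\,\partial_i\partial_j(a_ia_j)=A(1)+Kq^2,$$

because $\sum_{i,j}\partial_i\partial_j(a_ia_j)=2\langle a,\nabla\Gamma\rangle+\Gamma^2+\operatorname{tr}J^2$. The teacher has $q=0$. Expanding the square finishes the proof. □

**Proof of Lemma 2.** *Moments and lower bounds.* By the inequalities between arithmetic, geometric and harmonic means,

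$$La_1\le e^{\beta(s_1-\bar s)},\qquad \frac1{La_1}=\frac1L\sum_je^{\beta(s_j-s_1)},\qquad \frac1{1-a_1}\le\frac1{(L-1)^2}\sum_{j\ge2}\frac1{a_j},$$

where $\bar s$ is the mean score. Every fixed moment of the three left sides is thus $O(1)$. Hence $\|P\|_k\le C_k/L$.

Hölder's inequality and $\mathbb EY\ge1/\mathbb E[Y^{-1}]$ for positive $Y$ now give

$$A=\mathbb E[La_1(s)\,La_1(s')]\asymp1,\qquad \mathbb E\Gamma=\beta\,\mathbb E[La_1(1-a_1)]\ge c\beta .$$

The off-diagonal entries of $J$ are all negative, so their products are positive. Keeping only diagonal terms gives $A'\ge L^2\,\mathbb E[J_{11}(s)J_{11}(s')]\ge cb$.

*Derivatives.* The tensor $\beta^{-j}\nabla^ja$ is the cumulant of order $j+1$ of the random basis vector $e_I$, where $I\sim a$. The corresponding moment tensors $\mathsf M_k=\sum_ia_ie_i^{\otimes k}$ have Frobenius norm $\sqrt P\le1$. The cumulant equals $\mathsf M_{j+1}$ plus a fixed linear combination of products of at least two moment tensors. So

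$$|\nabla^ja-\beta^j\mathsf M_{j+1}|_F\le C_j\beta^jP,\qquad|\nabla^ja|_F\le C_j\beta^j\sqrt P .$$

Leibniz's rule applied to $|a|^2$ then gives $|\nabla^{j+1}\Gamma|_F\le C_j\beta^{j+2}P$. Note that $\langle\mathsf M_k(s),\mathsf M_k(s')\rangle=\langle a(s),a(s')\rangle$. Iterating (7) yields

$$|A^{(j)}-b^jA|\le C_jb^jL^{-1/2},\qquad|R^{(j)}|\le C_jb^{j+1}L^{-1/2}.$$

Together with $cb\le\mathbb E\Gamma^2\le b$, this proves part 1.

By the law of large numbers and the moment bounds, $La_1(s)\to e^{\beta s_1-b/2}$ in $L^2$. Hence $A(m)\to e^{bm}$ uniformly, and part 2 follows.

*Part 3.* Let $\bar x$ be the mean token and $X^\circ=(x_i-\bar x)_i$. These are independent, and $f_\theta(X)=\langle u,\bar x\rangle+f_\theta(X^\circ)$. Therefore

$$2\mathcal L\ge|u-u^\star|^2/L+(\mathbb Ef_\theta-\mathbb Ef_{\theta^\star})^2 .$$

Integration by parts gives $\mathbb Ef_\theta=q\,\mathbb E\Gamma$, and $\mathbb E\Gamma\ge c\beta$. □

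**Proof of Lemma 3.** For $|\vartheta|\le B$ let $g(\vartheta)=\sum_i\mathrm{softmax}(X\vartheta)_ix_i-\vartheta$. Put $\bar Z=\frac1L\sum_ie^{\langle\vartheta,x_i\rangle}\ge e^{\langle\vartheta,\bar x\rangle}$. Then

$$g=\frac1{L\bar Z}\sum_ie^{\langle\vartheta,x_i\rangle}(x_i-\vartheta),\qquad \nabla g=\frac1{L\bar Z}\sum_ie^{\langle\vartheta,x_i\rangle}\big[(x_i-\vartheta)(x_i-\vartheta)^\top-I\big]-gg^\top .$$

Both sums have independent centred terms, and $1/\bar Z$ has bounded moments. The Marcinkiewicz–Zygmund and Hölder inequalities give, for fixed unit vectors $v,v'$,

$$\|\langle v,g\rangle\|_k+\|\langle v,\nabla g\,v'\rangle\|_k\le C_kL^{-1/2}. \tag{8}$$

We have $f_\theta=\beta q+\langle u,g(\beta w)\rangle$. Integrate the derivative of the second term along the straight segment from $\theta^\star$ to $\theta$. By (8),

$$\|f_\theta-y\|_8^2\le C(bq^2+\Delta/L+\sigma^2)=Cb\,\Xi/L .$$

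Differentiating the same expression for $f_\theta$ gives

$$G=-L(f_\theta-y)\Big(\frac\beta\gamma\mathcal S+\zeta\Big),\qquad \zeta=\Big(\frac\beta\gamma\Pi_w\nabla g(\beta w)u,\ \Pi_ug(\beta w)\Big). \tag{9}$$

By (1), both $\beta/\gamma$ and $1$ are at most $B/\beta$. So (8) gives $\|\langle x,\zeta\rangle\|_8^2\le C|x|^2/(bL)$. Hölder's inequality proves the first claim. Summing it over an orthonormal basis of $\mathbb R^{2d}$ proves the second, by Minkowski's inequality and $|\mathcal S|\le C$. □

**Proof of Lemma 4.** Let $\tilde m,\tilde\mu,\tilde p,\tilde r$ be the overlaps of $(\tilde w,\tilde u)$ with the teacher, and put $Z=(\tilde m,\tilde\mu,\tilde p,\tilde r,z)$. By (4), $Z$ and the five original overlaps are smooth functions of each other, with bounded derivatives where $z$ is bounded. By (3), applying $\mathcal T$ to a smooth function of $Z$ gives a smooth function of $Z$.

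On the domain $\{|q|<1,\ \tilde m,\tilde\mu>-1\}$ define

$$Y_w=\frac{1-\tilde m}{1+\tilde m},\quad Y_u=\frac{1-\tilde\mu}{1+\tilde\mu},\quad V=Y_u+Y_we^{\Lambda Y_u}+\omega z^2,\quad \Omega=\tilde p^2+\tilde r^2+z^2 .$$

The numbers $\Lambda,\omega\asymp1$ are chosen below. The function $\Omega$ vanishes exactly on the slice, and (4) gives $\Delta\le CV$.

*Step 1: decrease on the slice.* On the slice, (3) gives $\mathcal Dp=\mathcal Dq=\mathcal Dr=0$ and

$$\mathcal D\mu=A(1-\mu^2),\qquad\mathcal Dm=\mu A'(1-m^2)/\gamma .$$

By (4), the same identities hold for the overlaps with tildes, and $\mathcal Dz=0$. Hence

$$\mathcal DV=-2AY_u-2Y_we^{\Lambda Y_u}\big(\mu A'/\gamma+\Lambda AY_u\big).$$

Choose $\Lambda$ so that $\Lambda A\ge2A'/\gamma$ on $[-1,1]$. Since $2Y_u\ge1-\mu$, the bracket is at least $A'/\gamma\ge c$. Thus $\mathcal DV\le-cV$ on the slice, for either sign of $m$ and $\mu$.

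*Step 2: decrease near the teacher.* Write a tangent vector at $\theta^\star$ as $(ru^\star+w_\perp,\ pw^\star+u_\perp)$, with $w_\perp,u_\perp$ orthogonal to both teacher vectors. Put $\ell=p+r$. By Lemma 1, the quadratic part of $H$ is

$$\tfrac12A'(1)|w_\perp|^2+\tfrac12A(1)|u_\perp|^2+Q,\qquad 2Q=Q_{11}p^2+2Q_{12}p\ell+Q_{22}\ell^2,$$

where

$$Q_{11}=A(1)+3A'(1),\qquad Q_{12}=R(1)-2A'(1),\qquad Q_{22}=K+A'(1)-2R(1).$$

Lemma 2 gives $|Q_{11}|\le C$, $|Q_{12}|\le Cb$ and $2Q\ge p^2+cbL\ell^2$. Taking $p=0$ shows $Q_{22}\ge cbL$.

The linearization of $\mathcal D$ contracts $w_\perp$ at rate $A'(1)/\gamma\ge c$ and $u_\perp$ at rate $A(1)\ge c$. Regarding $Q$ as a function of $(p,r)$, it also has $\dot p=-\partial_pQ$ and $\dot r=-\gamma^{-1}\partial_rQ$. Consequently

$$\tfrac{d}{dt}\tfrac12(p^2+\gamma r^2)=-2Q,\qquad \dot\ell=-(1+\gamma^{-1})(Q_{12}p+Q_{22}\ell)-Q_{11}p-Q_{12}\ell .$$

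It follows that

$$\ell\dot\ell\le-cL\ell^2+C|p\ell|+Cb\ell^2\le-\tfrac c2L\ell^2+CQ .$$

To first order, $z=\ell$ and $\tilde p=-\tilde r=\alpha p-\alpha'r$. Take $2\omega=\alpha\alpha'+\omega_0$. Using the identity $(\alpha p-\alpha'r)^2+\alpha\alpha'\ell^2=\alpha(p^2+\gamma r^2)$, the quadratic part of $V$ is

$$V_2=\tfrac14(|w_\perp|^2+|u_\perp|^2)+\tfrac\alpha2(p^2+\gamma r^2)+\tfrac{\omega_0}2\ell^2 .$$

Since $\alpha\ge c$, a small enough constant $\omega_0>0$ gives

$$\dot V_2\le-c\big(|w_\perp|^2+|u_\perp|^2+p^2+L\ell^2\big).$$

To control the remainder, use local coordinates $x=(\tilde w_\perp,\tilde u_\perp,\tilde p,z)$, for which $|x|^2\asymp V$. By (5),

$$\mathcal DV=-2\omega\lambda z^2+\mathcal TV. \tag{10}$$

The first term is exactly quadratic in $x$, and the second has third derivatives $O(1)$. So $\mathcal DV$ differs from its quadratic part $\dot V_2$ by $O(|x|^3)$, uniformly in $L$. Hence there is a constant $v_0>0$ such that $\mathcal DV\le-c(V+Lz^2)$ whenever $V\le v_0$.

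*Step 3: decrease near the slice.* Choose $\bar W$ so that $V\le\bar W-2$ at all slice points with $m,\mu\ge-1+1/B$. On $\{V\le\bar W\}$, the functions $\mathcal TV$, $\mathcal T\tilde p$, $\mathcal T\tilde r$ and $\mathcal Tz$ have bounded derivatives in $Z$.

Compare $Z$ with the slice point $(\tilde m,\tilde\mu,0,0,0)$. The segment between them consists of attainable values, because for $d\ge4$ the overlap matrices of orthonormal pairs are exactly the $2\times2$ contractions. The segment also stays in $\{V\le\bar W\}$. Step 1, (5) and (10) give

$$\mathcal DV\le-c(V+Lz^2)+C\sqrt\Omega,\qquad \mathcal D\Omega\le C_1\Omega .$$

Combining this with Step 2, there are constants $c_1,\Omega_0>0$ such that

$$\mathcal DV\le-c_1(V+Lz^2)\quad\text{if } V\le\bar W\text{ and either }V\le v_0\text{ or }\Omega\le\Omega_0. \tag{11}$$

*Step 4: one function for both regions.* Fix an integer $k\ge1+C_1/c_1$ and define

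$$W=V+\Lambda_1V^k\Omega,\qquad\Lambda_1=\bar W/(v_0^k\Omega_0).$$

Put $W=\infty$ outside the domain of $V$. If $W\le\bar W$ and $V>v_0$, then $\Omega\le\Omega_0$. So (11) applies throughout $\{W\le\bar W\}$, and there

$$\mathcal DW\le-c_1(V+Lz^2)-(kc_1-C_1)\Lambda_1V^k\Omega\le-c_1(W+Lq^2).$$

This proves part 3. Part 1 follows by uniform continuity for small $c_0$, since $W=V$ on the slice.

On $\{W\le\bar W+1\}$, the quantities $z,Y_w,Y_u$ are bounded. This gives the derivative bounds, $1-q^2\ge c$ and $|z|\le C|q|$. Also $\Delta\le CV\le CW$. Finally, $W$ is even in $z$, and $\mathcal S$ is a bounded multiple of $\partial_z$ on this set. Thus $|\mathcal SW|\le C|q|$, which completes part 2. □

**Proof of Theorem 1.** Fix $\theta_0\in\mathcal B$. Let $\psi$ be smooth and nondecreasing, equal to the identity on $[0,\bar W]$ and constant on $[\bar W+1,\infty]$. Then $F=\psi(W)$ is smooth on the product of spheres, with bounded gradient and Hessian. Normalization has bounded first and second derivatives on vectors of length at least one. So for every tangent vector $x$,

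$$|F(\mathsf N(\theta+x))-F(\theta)-\langle\operatorname{grad}F,x\rangle|\le C|x|^2. \tag{12}$$

Take $T=4/c_1$. We choose $\kappa\le1$ small during Steps 1–3, where the constants $c,C$ do not depend on it. Let $\tau$ be the first time at which $W_t\ge\bar W$. For $t$ in epoch $j$ put

$$\delta_t=2^{-j},\qquad \rho_t=h_t(W_t+Lq_t^2+\delta_t).$$

We have $h_t\le C/D$. For small $\kappa$ we also have $h_t\le1$, and so $\sum_th_t\delta_t\le2(T+1)$.

All conditional estimates below hold on $\{t<\tau\}$, and we omit the index $t$ where possible. From the definition of $\rho$,

$$hq^2\le\rho/L,\qquad \rho\le C(1+Lq^2)/D,\qquad q^2\rho\le C(\rho/L+hLq^4). \tag{13}$$

Schedule (6) gives $hD\,\Xi\le C\kappa(W+Lq^2+\delta)$. Lemma 3 and $|\mathcal SW|\le C|q|$ then give

$$\big(\mathbb E_t|hG|^4\big)^{1/2}\le C\kappa\rho,\qquad \mathbb E_t\langle\operatorname{grad}F,hG\rangle^2\le C\rho(1+Lq^2)/D. \tag{14}$$

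*Step 1: drift.* By (12), (14) and Lemma 4, for small $\kappa$,

$$\mathbb E_tF_{t+1}\le F_t-\tfrac{c_1}2h(W+Lq^2)+C\kappa h\delta. \tag{15}$$

Sum this for the process stopped at $\tau$. Since $F\ge0$,

$$\sum_t\mathbb E[\rho_t;\,t<\tau]\le C. \tag{16}$$

*Step 2: the stiff coordinate.* By (2), $\mathcal Dq=-\lambda q(1-q^2)+\mathcal Tq$. Hence $\mathcal D(q^4)\le-cLq^4+Cq^2$. Along the path $\mathsf N(\theta+\iota x)$, $0\le\iota\le1$, the second derivative of $q^4$ is at most $C(q^2+|x|^2)|x|^2$, where $q$ is evaluated at $\theta$. With (14), this gives

$$\mathbb E_tq_{t+1}^4\le q^4-chLq^4+Chq^2+C\kappa(q^2\rho+\rho^2).$$

By (13), $\rho^2\le C(\rho/L+q^2\rho)$. Using (13) once more and taking $\kappa$ small,

$$\mathbb E_tq_{t+1}^4\le q^4-\tfrac c2hLq^4+C\rho/L .$$

Summing and applying (16),

$$\sum_t\mathbb E[h_tLq_t^4;\,t<\tau]\le C(q_0^4+1/L). \tag{17}$$

*Step 3: exit probability.* By (12)–(14),

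$$\operatorname{Var}_t(F_{t+1})\le C\rho(1+Lq^2)/D+C\rho^2\le\frac CD(\rho+hL^2q^4).$$

Let $\mathcal M_n=\sum_{t<n\wedge\tau}(F_{t+1}-\mathbb E_tF_{t+1})$. By (16) and (17), this martingale satisfies $\sup_n\mathbb E\mathcal M_n^2\le C(1+Lq_0^4)/D$.

Take $\kappa$ so small that the last terms in (15) sum to at most $1/2$. Then $F_{n\wedge\tau}\le\bar W-\frac12+\mathcal M_n$. If $\tau$ is finite then $F_\tau\ge\bar W$, so $\mathcal M_\tau\ge\frac12$. Doob's inequality gives

$$\Pr(\tau<\infty)\le C(1+Lq_0^4)/D .$$

*Step 4: rate.* Let $\nu_t=\mathbb E[W_t;\,t<\tau]$. By (15),

$$\nu_{t+1}\le(1-c_1h_t/2)\nu_t+Ch_t\delta_t .$$

Epoch $j$ multiplies $\nu$ by at most $e^{-2}<1/4$ and adds at most $C2^{-j}$. By induction, $\nu_t\le C2^{-j}$ throughout epoch $j$.

If step $n$ lies in epoch $j$, then (6) gives $n\le CD\,(j+1+2^j\sigma^2L)/b$. So either $j+1\ge cbn/D$ or $2^{-j}\le C\sigma^2LD/(bn)$. Since $\Delta\le CW$, the stated bound holds with $\mathcal G=\{\tau=\infty\}$.

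For a uniform start, take $\mathcal G=\{\theta_0\in\mathcal B,\ \tau=\infty\}$. Use $\Pr(\theta_0\notin\mathcal B)\le Ce^{-cd}$ and $\mathbb Eq_0^4\le3/d^2$. □

**Proof of Theorem 2.** By (2), $|\mathcal D|\le C(L|q|+\sqrt\Delta)$. So $|\mathcal D|^2\le CL(W+Lq^2)$ on $\{W\le\bar W\}$. For $h\le c/L$, (12) and Lemma 4 give $F_{t+1}\le(1-c_1h/2)F_t$ whenever $W_t<\bar W$. By induction the iterates stay in this set, and $\Delta_t\le CW_t\le Ce^{-c_1ht/2}$. □

**Proof of Corollary 1.** The vector $G^\parallel$ is tangent to the manifold $\{q=0\}$, on which $\mathcal S=(u,\gamma w)$. Its mean differs from $\mathcal D$ by a multiple of $\mathcal S$, and $\mathcal SW=0$ there. So the drift of $W$ is unchanged.

The map $G\mapsto G^\parallel$ is linear, has bounded norm, and removes the $\mathcal S$ term of (9). The proof of Lemma 3 therefore gives

$$\|\langle x,G^\parallel\rangle\|_4^2\le C\,\Xi\,|x|^2,\qquad \big\||G^\parallel|\big\|_4^2\le Cd\,\Xi .$$

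Adding a tangent vector to an orthonormal pair gives a Gram matrix at least $I$, so Gram–Schmidt is well defined. It satisfies (12) for $|x|\le c$ by smoothness, and for $|x|>c$ because $F$ and its gradient are bounded.

Steps 1, 3 and 4 of the proof of Theorem 1 now apply with $q\equiv0$ and with $d$ in place of $D$. A uniform orthonormal pair lies in $\mathcal B$ with probability at least $1-Ce^{-cd}$. □

**Proof of Theorem 3.** Split $\mathbb R^d=E_1\oplus E_2$ orthogonally, with $k=\dim E_2=\lceil d/2\rceil$. Fix a unit vector $e_0\in E_1$. A volume argument gives $e^{c_2d}$ or more unit vectors $v_j\in E_1\cap e_0^\perp$ at mutual distance at least $1/2$, for an absolute $c_2>0$. For $0<\delta\le1/2$ put $w_j=\sqrt{1-\delta^2}\,e_0+\delta v_j$.

These vectors have positive inner products and mutual distances in $[\delta/2,2\delta]$. So $1-\langle\hat w,w_j\rangle^2<\delta^2/32$ can hold for at most one $j$. Draw $j$ uniformly and set $w^\star=w_j$. By Fano's inequality, if the mutual information $I$ between $j$ and the data is at most $c_2d/4$, then the error is at least $\delta^2/32$ with probability at least $1/2$.

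*Part 1.* We follow the packing argument of Anonymous (2027), with a sharper divergence bound. Assume $\sigma>0$ and fix $u^\star\in E_2$. By Lemmas 1 and 2, the Kullback–Leibler divergence between two hypotheses is, per sample,

$$\frac{A(1)-A(\langle w_i,w_j\rangle)}{\sigma^2L}\le\frac{Cb\delta^2}{\sigma^2L}.$$

So $I\le Cnb\delta^2/(\sigma^2L)$. Take $\delta^2=\min\{1/4,\ c\sigma^2dL/(bn)\}$.

*Part 2.* Take $\delta=1/2$, and draw $u^\star$ uniformly from the unit sphere of $E_2$. Noise can only reduce $I$, so assume $\sigma=0$. We may also assume $n\le k/2-1$. Write $\mathbf X,\mathbf y$ for all inputs and labels, and $\mathsf h$ for differential entropy. Then

$$I\le\mathsf h(\mathbf y)-\mathsf h(\mathbf y\mid\mathbf X,j),\qquad \mathsf h(\mathbf y)\le\frac n2\log\frac{2\pi eA(1)}L,$$

because each label has second moment $A(1)/L$.

We have $\mathbf y=\mathsf Gu^\star$, where row $t$ of the $n\times k$ matrix $\mathsf G$ is the projection onto $E_2$ of the attention-weighted mean of sample $t$. The weights depend only on the $E_1$ components. So the rows have the form $\sqrt{P_t}\,g_t$, where $P_t\ge1/L$ and the $g_t$ are independent standard Gaussian vectors.

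The Gram determinant of the $g_t$ is a product of variables $\chi^2_k,\dots,\chi^2_{k-n+1}$. Jensen's inequality gives $\mathbb E\log\chi_i^2\ge\log(i-2)$. Hence $\mathbb E\log\det(\mathsf{GG}^\top)\ge n\log(k/(2L))$.

Any $n$ orthonormal coordinates of $u^\star$ have joint density at most $(k/(2\pi))^{n/2}$. By rotation invariance and a linear change of variables,

$$\mathsf h(\mathbf y\mid\mathbf X,j)\ge\frac n2\log\frac{2\pi}k+\frac n2\log\frac k{2L}=\frac n2\log\frac\pi L .$$

Thus $I\le\frac n2\log(2eA(1))\le Cn$, which is at most $c_2d/4$ for $n\le cd$. □

**Proof of Corollary 2.** The lower bound combines the two parts of Theorem 3. The upper bound follows from Theorem 1 or Corollary 1, Markov's inequality, and $1-m^2\le\Delta$. □

**Proof of Theorem 4.** Fix $\beta$ and take $\gamma=1$. By Lemmas 1 and 2,

$$H=A(1)-U_L+\tfrac12Kq^2,$$

where, as $L\to\infty$, $K\to\infty$ and $U_L\to U:=e^{bm}(\mu+bpr)$ in $C^2$.

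*The limit problem.* View an orthonormal pair as a $d\times2$ matrix $\Theta$, and view $U$ as a function of $M=\Theta^\top\Theta^\star$. With $\chi=\mu+bpr$,

$$M=\begin{pmatrix}m&r\\p&\mu\end{pmatrix},\qquad\nabla U=e^{bm}\begin{pmatrix}b\chi&bp\\br&1\end{pmatrix},\qquad\det\nabla U=b\mu e^{2bm}.$$

Put $S=M(\nabla U)^\top$. Then $S_{21}=e^{bm}bp(\chi+\mu)$ and $S_{22}=U$. A pair is critical for $U$ among orthonormal pairs exactly when

$$\Theta^\star(\nabla U)^\top=\Theta S,\qquad S=S^\top. \tag{18}$$

If $M$ is orthogonal, then $\mu=m\det M$ and $pr=-(1-m^2)\det M$. In that case

$$U=\Phi(m)\det M,\qquad\det S=bm\,e^{2bm}, \tag{19}$$

where

$$\Phi(m)=e^{bm}\big(m-b(1-m^2)\big),\qquad\Phi'(m)=e^{bm}\big(b^2m^2+3bm+1-b^2\big).$$

*Part 1, in the limit.* Let $b<1$, and let $\Theta$ be second-order critical for $-U$ among orthonormal pairs. We show that $\Theta=\Theta^\star$.

Suppose first that $\mu=0$. Compare the squared norms of the second columns in (18), using $S_{12}=S_{21}$:

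$$1+b^2r^2=b^4p^4r^2+b^2p^2r^2\le b^4+b^2r^2 .$$

This contradicts $b<1$. So $\mu\ne0$ and $\nabla U$ is invertible. By (18), $\Theta$ and $\Theta^\star$ span the same plane, and $M$ is orthogonal.

For a unit vector $x\in\mathbb R^2$, rotate $\Theta x$ out of this plane by an angle $\iota$, keeping the perpendicular direction in the plane fixed. This changes $M$ to $M-(1-\cos\iota)xx^\top M$. The second derivative of $-U$ at $\iota=0$ is $x^\top Sx$. Hence $S\succeq0$.

By (19), $m>0$, and so $\Phi'(m)>0$. Criticality under rotations within the plane reads $\Phi'(m)\sqrt{1-m^2}=0$, which forces $m=1$. Finally, $S_{22}=e^b\det M\ge0$ gives $M=I$.

*Part 1, for finite $L$.* Suppose there are second-order critical points $\theta_L\ne\theta^\star$ along a sequence $L\to\infty$. Restrict to a four-dimensional subspace containing student and teacher. This lets us assume that $d=4$, that the teacher is fixed, and that $\theta_L$ converges.

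The gradient condition gives $K|q|\sqrt{1-q^2}=O(1)$, so $q$ tends to $0$ or $\pm1$. Along a great circle that moves $w$ through $u$, the second derivative of $H$ is $K(1-2q^2)+O(1)$. This excludes $q\to\pm1$.

In the coordinates (4), the term $Kq^2$ depends only on $\phi$. So $(\tilde w_L,\tilde u_L)$ is second-order critical for $-U_L(\cdot,\phi_L)$. These functions converge in $C^2$ to $-U$ on orthonormal pairs. The limit point is second-order critical for $-U$, so $\theta_L\to\theta^\star$.

For large $L$ we thus have $\theta_L\in\mathcal B$. Lemma 4 then gives $\mathcal DW(\theta_L)<0$, which is impossible at a critical point.

*Part 2, in the limit.* Let $b>1$. Then $\Phi'$ is negative on $[0,m_\beta)$ and positive on $(m_\beta,1]$. Let $M_\beta$ be the reflection with the overlaps in the statement. By (19), it is a strict local maximum of $U$ among orthogonal matrices. In particular, $S$ is symmetric there. Also $\det S>0$ and

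$$S_{22}=-\Phi(m_\beta)>-\Phi(0)=b,$$

so $S\succ0$.

Any contraction $M$ near $M_\beta$ has a polar decomposition $M=(I-E)M'$, where $E\succeq0$ is small and $M'$ is a reflection near $M_\beta$. Then

$$U(M)=U(M')-\operatorname{tr}\big(E\,S(M')\big)+O(|E|^2)\le U(M')-c(\beta)\operatorname{tr}E .$$

So $M_\beta$ is a strict local maximum of $U$ among all contractions.

*Part 2, for finite $L$.* Let $\theta_\beta$ be the orthonormal pair with overlap matrix $M_\beta$. Write $\tilde M$ for the overlap matrix of $(\tilde w,\tilde u)$, and put

$$\mathcal N=\{|\tilde M-M_\beta|\le\delta_1,\ |\phi|\le\delta_2\}.$$

Choose $\delta_1$ small, and then $\delta_2$ small. On $\mathcal N$ the overlaps are then within $\delta$ of the stated values, and $\mu<0$. There is also a gap $g_0>0$ such that $U\le U(M_\beta)-2g_0$ at all points of $\mathcal N$ with $|\tilde M-M_\beta|=\delta_1$.

For large $L$, it follows that $H\ge H(\theta_\beta)+g_0$ on the whole boundary of $\mathcal N$. On the part where $|\tilde M-M_\beta|=\delta_1$, this uses $U_L\to U$ and $K\ge0$. On the part where $|\phi|=\delta_2$, it uses $K\to\infty$. None of these choices depends on $d$.

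Thus $H$ has a local minimum in the interior of $\mathcal N$. By Lemma 2, $H\ge1-\mu>1$ there.

Finally, the Hessian of $H$ is $O(L)$. For $h\le c(\beta)/L$, Taylor's formula shows that $H$ never exceeds its starting value along the path $\mathsf N(\theta+\iota h\mathcal D)$, $0\le\iota\le1$. So gradient descent started in $\{\theta\in\mathcal N:H<H(\theta_\beta)+g_0\}$ never reaches the boundary of $\mathcal N$, and it keeps $\mu_t<0$. This starting set contains a ball about $\theta_\beta$ whose radius does not depend on $d$. Its uniform measure is therefore at least $e^{-C(\beta,L)d}$. □
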